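# Solving Isotropic Equations of Random Convex Functions without a Given Anchor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchored regression solves a system of random convex equations by convex programming, once it is handed a vector correlated with the solution. Such a vector has been constructed only for particular models. We show that it need not be supplied when the law of the equations is rotation invariant. For any such law with bounded second moments, a polynomial-time algorithm solves the system to any fixed accuracy from a number of noisy equations that is linear in the dimension. The algorithm only evaluates the convex functions and does not know their form. If the system is nondegenerate at its solution, the algorithm also produces an anchor that yields exact recovery from noiseless data. The approximate guarantee tolerates a radial component of size $c\sqrt N$ in dimension $N$. At size $C\sqrt N$ the problem contains tensor regression, which low-degree methods cannot solve from $O(N)$ equations.

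## 1 Introduction

Suppose that an unknown matrix $X_\star\in\mathbb R^{N\times K}$, with $N$ large and $K$ fixed, is observed through

$$y_m=f_m(X_\star)+\xi_m,\qquad m=1,\dots,M. \tag{1.1}$$

The $f_m$ are independent copies of a random convex function $f$, and the $\xi_m$ are noise. We can evaluate each $f_m$ at points of our choice. The case $K=1$ is that of an unknown vector.

Bahmani and Romberg [1] showed that a convex program solves a well-conditioned system of this kind from $O(N)$ equations, given an *anchor* correlated with $X_\star$. Finding the anchor is the nonconvex part of the problem. We show that it is tractable for *isotropic* laws, those for which $f(Q\,\cdot)$ is distributed as $f$ for every orthogonal $Q$. Apart from moment bounds, convexity is the only structure we use.

### 1.1 Motivating examples

**Example 1.1 (Linear predictors and convex networks).** Let $f(X)=\phi(X^{\mathsf T}a)$, with $\phi$ convex and $a$ spherically symmetric. This includes real phase retrieval, max-affine regression, and networks with one hidden layer of convex units and nonnegative output weights.

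**Example 1.2 (Many predictors in each equation).** Let $f(X)=\phi(AX)$, where $A$ is a Gaussian matrix whose number of rows may grow with $N$. Here $\phi$ may be a pooling layer over many patches, a log-partition function, or the value of a maximization problem with cost vector $AX$. Another instance is the inverse eigenvalue problem $f(x)=\lambda_{\max}(A_0+\sum_i x_iA_i)$, with Gaussian symmetric matrices $A_1,\dots,A_N$.

**Example 1.3 (No linear predictor).** Let $f(X)=\psi(QX)$, where $\psi$ is any convex function and $Q$ is a uniformly random orthogonal matrix. For instance, $f$ may be the support function of a randomly oriented convex body.

### 1.2 Anchored regression and its anchor

We use the estimator of [1] in the form

$$\operatorname*{maximize}_{\|X\|\le 1}\ \langle a_0,X\rangle\quad\text{subject to}\quad R_M^+(X)\le R_M^+(X_\star)+\varepsilon_0, \tag{1.2}$$

where $R_M^+(X)=\frac1M\sum_m(f_m(X)-y_m)_+$ and $\varepsilon_0\ge0$. Without noise and with $\varepsilon_0=0$, the constraint reads $f_m(X)\le y_m$ for all $m$.

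To construct the anchor $a_0$, the authors of [1] assume that the gradient or the Hessian of a risk at the origin points to the solution. This must be checked model by model. For the squared loss it already fails for $f(x)=\langle a,x\rangle^4$.

### 1.3 The role of convexity

We replace derivatives at a point by the best quadratic fit to $f$ along a rotation orbit. A general function can vary a great deal on an orbit and have no linear or quadratic component there. A convex function cannot, unless it oscillates rapidly, and the bound is independent of the dimension. By isotropy, the quadratic fits weighted by the observations then reveal one direction of $X_\star$. We fix that direction and repeat on a smaller orbit.

There is one obstruction. The quadratic component forced by convexity may be a multiple of $\|x\|^2$, which carries no direction. We show that this can happen only when the multiple has order at least $\sqrt N$.

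### 1.4 Related work

Anchors were introduced for phase retrieval in [2, 3] and for general convex equations in [1]. The anchors of [4, 5] are average gradients at a given initial estimate, and we adopt the idea of aiming at the mean gradient. For max-linear regression, [5] obtains the initial estimate from the spectral method and low-dimensional search of [6].

Spectral estimation of this kind goes back to principal Hessian directions [7] and is well understood for a single linear predictor [8, 9]. Vempala [10] showed that convexity makes relevant directions visible to second moments. Finding directions one at a time is a standard strategy for multi-index models [11, 12]. Positive ReLU networks [13] and separated max-affine models [14] now have algorithms that are polynomial in $K$ as well, which ours is not. These methods work with a feature vector $a$ on which the equation depends through a few linear forms. Our theorems need no such representation.

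Our analytic tool, Proposition 3.1, is modeled on the level inequalities of Talagrand [15] and of Benjamini, Kalai and Schramm [16] for monotone Boolean functions. The analogy between influences and degree-two Hermite coefficients of convex sets is due to De, Nadimpalli and Servedio [17]. Our proof borrows the idea of small revealment [18] and the row and column splitting of the noncommutative Khintchine inequality [19]. Its induction was suggested by pendant pairs of symmetric submodular functions [20].

## 2 Main result

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_{L^2}=(\mathbb E\|Z\|_F^2)^{1/2}$. Constants $C$ depend only on their subscripts and may change from line to line.

Throughout, $\|X_\star\|\le1$, and the pairs $(f_m,\xi_m)$ are i.i.d. with $\mathbb E[\xi\mid f]=0$ and $\mathbb E\xi^2\le1$. The function $f:\mathbb R^{N\times K}\to\mathbb R$ is convex and satisfies the following.

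- **(A1)** $f(Q\,\cdot)$ has the law of $f$ for every $Q\in O(N)$.
- **(A2)** $\|f(e^{\Omega}X)-f(X)\|_{L^2}\le\|\Omega\|$ for all skew-symmetric $\Omega$ and all $\|X\|\le1$.
- **(A3)** $\|f(X)-f(0)\|_{L^2}\le\lambda e^{\|X\|^2}$ for all $X$.

Let $X\ne X'$, $t=\|X'-X\|$ and $E=(X'-X)/t$. By convexity,
$$t\big(f(X)-f(X-E)\big)\le f(X')-f(X)\le t\big(f(X'+E)-f(X')\big).$$
Hence (A3) gives

$$\|f(X)-f(X')\|_{L^2}\le4\lambda\, e^{(1+\max(\|X\|,\|X'\|))^2}\|X-X'\|. \tag{2.1}$$

So when $\lambda$ is a constant, (A2) is only a choice of units. We state it separately because $f$ may be much larger than its variation along an orbit, and $\lambda$ measures this excess.

**Theorem 2.1.** *For every $K$ and $\varepsilon\in(0,1)$ there are a constant $D=D(K,\varepsilon)$ and a randomized algorithm with the following property. If (A1)–(A3) hold and*
$$N\ge D(1+\lambda^2),\qquad M\ge DN,$$
*then with probability at least $0.99$ the output $\widehat X$ satisfies*
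$$\mathbb P_f\big(|f(\widehat X)-f(X_\star)|>\varepsilon\big)\le\varepsilon$$
*for a fresh function $f$. The algorithm is given $K,\varepsilon,\lambda$, the $y_m$, and access to values of the $f_m$. It uses $D(1+\lambda)^{O(K^3)}N^{O(1)}$ evaluations and arithmetic operations.*

Linear regression shows that order $N$ equations are necessary. The constant $D$ is very large, and we make no claim of practical efficiency.

**Example 2.1 (Gaussian designs of any height).** In Example 1.2, let $\phi$ be $1$-Lipschitz for the Frobenius norm, and let $w$ be the Gaussian width of its set of subgradients. The mean of $\phi(AX)-\phi(0)$ lies in $[0,w\|X\|]$, and its variance is at most $\|X\|^2$. Thus (A3) holds with $\lambda=1+w$.

To check (A2), we may assume that $\phi$ is smooth. Let $\Phi(A)=\phi(AX)$ have Hessian $H\succeq0$, and let $J$ be the skew map $A\mapsto A\Omega$. Then $\operatorname{tr}(JH)=0$ and $\operatorname{tr}((JH)^2)\le0$. Gaussian integration by parts gives
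$$\mathbb E\langle\nabla\Phi,JA\rangle^2=\mathbb E\|J\nabla\Phi\|_F^2+\mathbb E\operatorname{tr}((JH)^2)\le\|\Omega\|^2.$$
Integrating along $Ae^{t\Omega}$ proves (A2). So Theorem 2.1 applies to every such $\phi$ when $A$ has at most $cN$ rows. It also applies to the inverse eigenvalue problem with matrices of order at most $cN$.

### 2.1 Exact recovery

Let $\nabla f$ denote the subgradient of least norm.

**Theorem 2.2.** *Assume (A1)–(A3). Suppose that, for some $\tau>0$, the nonzero singular values of $X_\star$ are at least $\tau$ and*

$$\mathbb E|\langle\nabla f(X_\star),H\rangle|\ge\tau\|H\|_F\quad\text{for all }H. \tag{2.2}$$

*There is $D=D(K,\lambda,\tau)$ such that, if $N\ge D$ and $M\ge DN$, one can compute at most $D$ anchors in $DN^{O(1)}$ operations with the following property. With probability at least $0.99$, for one of these anchors every solution of (1.2) obeys*
$$\|\widehat X-X_\star\|_F\le\frac4\tau\Big(\frac1M\sum_{m}|\xi_m|+\varepsilon_0\Big).$$

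Without noise and with $\varepsilon_0=0$, one of a constant number of convex programs therefore has $X_\star$ as its unique solution. Keeping any output with zero residual solves (1.1) exactly. A list is natural here because symmetries such as $x\mapsto-x$ can produce several solutions.

Condition (2.2) says that the linearized system is stable. It is implied by the one-sided condition of [1, Corollary 2.2], since the cone of directions used there contains $H$ or $-H$ for every $H$.

### 2.2 The threshold $\lambda\asymp\sqrt N$

Fix $p\ge3$, and let the $G_m$ be i.i.d. standard Gaussian tensors of order $p$ on $\mathbb R^N$. Consider two laws for the data $(G_m,z_m)_{m\le M}$.

- Under $\mathbb P_1$, $z_m=\langle G_m,x^{\otimes p}\rangle+\zeta_m$, with $x$ uniform on the unit sphere and $\zeta_m$ standard normal.
- Under $\mathbb P_0$, $z_m\sim\mathrm{Normal}(0,2)$ is independent of $G_m$.

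**Proposition 2.3.** *(a) Suppose that an algorithm achieves the conclusion of Theorem 2.1 for $K=1$, $\lambda=C_p\sqrt N$ and a small constant $\varepsilon=\varepsilon_p$, from polynomially many equations. Then for large $N$ it distinguishes $\mathbb P_1$ from $\mathbb P_0$ with probability $0.9$, using $O(1)$ further samples.*

*(b) If $M\le(N/(pt))^{p/2}$, every polynomial $\Psi$ of degree at most $t$ in the data satisfies $(\mathbb E_1\Psi)^2\le2\,\mathbb E_0\Psi^2$.*

Part (b) is the usual low-degree evidence of hardness [21], and a bound of this type for tensor regression is due to Luo and Zhang [22]. It is not an unconditional lower bound. Subject to that evidence, the range of $\lambda$ in Theorem 2.1 is optimal up to a constant factor. Convexity is needed too, because $p^{-1/2}\langle G,x^{\otimes p}\rangle$ itself satisfies (A1)–(A3) with constant $\lambda$.

## 3 A recipe for creating anchors

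A *frame* is a matrix with orthonormal columns. For a function $F$ of a standard Gaussian variable, $\|F\|_\gamma$ is its $L^2$ norm and $F_j$ is its Hermite component of degree $j$. The following fact takes the place of the assumption on derivatives in [1].

**Proposition 3.1.** *For every $j\ge3$ and every square-integrable convex $F$, in any dimension,*
$$\|F_j\|_\gamma\le C_j\,\|F_2\|_\gamma^{1/(2j-2)}\,\|F-\mathbb EF\|_\gamma^{1-1/(2j-2)}.$$

The algorithm has a small parameter $\eta$. It uses $K+1$ independent batches of $M_0$ equations each, and we require

$$(1+\lambda)/\sqrt N\le\eta,\qquad M_0=\lceil\eta^{-6}N\rceil. \tag{3.1}$$

### 3.1 Adding one direction

The input is a batch, an $N\times k$ frame $V$ with $k<K$, and a $K\times K$ matrix $\Gamma$ with $\|\Gamma\|\le1$. Put $n=N-k$ and $\ell=K-k$. Identify the orthogonal complement of the columns of $V$ with $\mathbb R^n$. Let $\Gamma_1$ and $\Gamma_2$ be the first $k$ and the last $\ell$ rows of $\Gamma$.

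Let $\mathcal P$ be the space of polynomials in $g=[g_1,\dots,g_\ell]\in\mathbb R^{n\times\ell}$ of the form
$$p(g)=\sum_a\langle b_a,g_a\rangle+\sum_{a,b}\langle g_a,B_{ab}g_b\rangle,\qquad B_{ab}=B_{ba}^{\mathsf T},\quad\operatorname{tr}B_{ab}=0.$$
These have mean zero, and $\|p\|_\gamma^2=\sum\|b_a\|^2+2\sum\|B_{ab}\|_F^2$. Evaluation at $g$ is represented by the polynomial $\kappa_g\in\mathcal P$ with coefficients $b_a=g_a$ and $B_{ab}=\frac12(g_ag_b^{\mathsf T}-\langle g_a,g_b\rangle I/n)$. Let $Y(p)$ be the matrix with $n$ rows obtained by placing all the blocks $\sqrt n\,b_a$ and $nB_{ab}$ side by side.

For each equation $(f,y)$ in the batch, set $F(g)=f(V\Gamma_1+g\Gamma_2/\sqrt n)$ and do the following.

1. Draw standard Gaussian matrices $g^{(0)},\dots,g^{(N^3)}$. Put $c=F(g^{(0)})$ and $\hat q=N^{-3}\sum_{i\ge1}(F(g^{(i)})-c)\,\kappa_{g^{(i)}}$.
2. Put $p=\hat q/\|\hat q\|_\gamma$, or $p=0$ if $\hat q=0$.
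3. Let $w$ be $y-c$ clipped to $[-\eta^{-2},\eta^{-2}]$.

Let $\widehat Y$ be the average of $wY(p)$ over the batch. The output $v(V,\Gamma)$ is a top left singular vector of $\widehat Y$.

**Lemma 3.2.** *Fix $V$, $\Gamma$ and an $N\times K$ frame $[V,W^\circ]$, and put $X^\circ=[V,W^\circ]\Gamma$. Let $W$ be a uniformly random completion of $V$ to $K$ columns. Suppose that*
$$\|f(X_\star)-f(X^\circ)\|_{L^2}\le\theta,\qquad\mathbb E\,|f([V,W]\Gamma)-f(X^\circ)|\ge\sigma.$$
*Then, with probability at least $1-e^{-N}$, the distance from $v(V,\Gamma)$ to the column span of $W^\circ$ is at most $C_{K,\sigma}(\theta+\eta)$.*

### 3.2 From directions to anchors

Let $\mathcal N$ be an $\eta/(1+\lambda)$-net of the operator-norm unit ball of $K\times K$ matrices, of size $(C_K(1+\lambda)/\eta)^{K^2}$. Let $\mathcal L_0$ contain only the empty frame. Using batch $k+1$, form
$$\mathcal L_{k+1}=\{[V,v(V,\Gamma)]:V\in\mathcal L_k,\ \Gamma\in\mathcal N\},\qquad 0\le k<K,$$
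and put $\mathcal L=\bigcup_k\mathcal L_k$.

For Theorem 2.2, the anchors are the matrices $VS$. Here $V\in\mathcal L$, and $S$ ranges over a $\tau/8$-net of the Frobenius ball of radius $C\lambda$.

For Theorem 2.1, form one candidate $[V,W]\Gamma$ for each $V\in\mathcal L$ and $\Gamma\in\mathcal N$, with $W$ a uniformly random completion. Call the set of candidates $\mathcal X$. Following the minimum-distance method [23], output the $X\in\mathcal X$ that minimizes
$$\Delta(X)=\max_{X'\in\mathcal X}\Big|\widehat{\mathbb E}\big[\operatorname{sgn}(f(X)-f(X'))\,(y-f(X))\big]\Big|,$$
where $\widehat{\mathbb E}$ averages over the last batch. The stated running times follow from $|\mathcal L|\le(K+1)|\mathcal N|^K$.

## 4 Proof of the main result

We use Bernstein's and the Hanson–Wright inequalities, net arguments, symmetrization and contraction, and singular value bounds for Gaussian matrices in their standard forms [24].

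### 4.1 Convexity forces a quadratic component

The first lemma says that the row and column spaces of a Gaussian matrix cannot both be unpredictable. We write $\|\cdot\|_4$ for the Schatten $4$-norm.

**Lemma 4.1.** *Let $Z$ be a matrix with centered, jointly Gaussian entries. Let $P,P'$ be random matrices of norm at most $1$, depending arbitrarily on $Z$, with $\mathbb EP^{\mathsf T}P\preceq\beta I$ and $\mathbb EP'P'^{\mathsf T}\preceq\beta I$. Then*
$$\|PZP'\|_{L^2}\le5\beta^{1/4}\|Z\|_{L^2}.$$

*Proof.* Let $L=\mathbb EZZ^{\mathsf T}$, $R=\mathbb EZ^{\mathsf T}Z$ and $s=\operatorname{tr}L=\operatorname{tr}R$. For $i\in\mathbb Z$, let $E_i$ and $E_i'$ be the spectral projectors of $L$ and $R$ for the interval $(2^{i-1},2^i]$. Almost surely $Z=\sum_{i,k}E_iZE'_k$. The part of this sum with $i\ge k$ equals $AY$, where
$$A=\sum_i2^{i/4}E_i,\qquad Y=\sum_{i\ge k}2^{-i/4}E_iZE_k'.$$
Since $P^{\mathsf T}P\preceq I$, we have $\mathbb E\|PA\|_4^4\le\mathbb E\operatorname{tr}(A^4P^{\mathsf T}P)\le2\beta s$. Wick's formula, with Cauchy–Schwarz for the crossing pairing, gives
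$$\mathbb E\|Y\|_4^4\le\|\mathbb EYY^{\mathsf T}\|_F^2+2\|\mathbb EY^{\mathsf T}Y\|_F^2.$$

Whenever $0\preceq L'\preceq L$,
$$\|E_iL'E_{i'}\|_F^2\le\|E_iL'^{1/2}\|^2\,\|L'^{1/2}E_{i'}\|_F^2\le2^i\operatorname{tr}(E_{i'}L),$$
and the same holds for $R$. For $i\le i'$, the $(i,i')$ block of $\mathbb EYY^{\mathsf T}$ is $2^{-(i+i')/4}E_iL'E_{i'}$ with $L'=\sum_{k\le i}\mathbb EZE'_kZ^{\mathsf T}\preceq L$. Hence
$$\|\mathbb EYY^{\mathsf T}\|_F^2\le2\sum_{i\le i'}2^{(i-i')/2}\operatorname{tr}(E_{i'}L)\le7s.$$
For $k\le k'$, the $(k,k')$ block of $\mathbb EY^{\mathsf T}Y$ is $2^{-k'/2}E'_kR'E'_{k'}$ with $R'=\sum_{i\ge k'}2^{(k'-i)/2}\,\mathbb EZ^{\mathsf T}E_iZ\preceq R$. Hence
$$\|\mathbb EY^{\mathsf T}Y\|_F^2\le2\sum_{k\le k'}2^{k-k'}\operatorname{tr}(E'_{k'}R)\le4s.$$

Thus $\mathbb E\|Y\|_4^4\le15s$, and Hölder's inequality gives $\mathbb E\|PAYP'\|_F^2\le\sqrt{30\beta}\,s$. The part with $i<k$ is bounded in the same way after transposition, using $P'$. Finally, $2\cdot30^{1/4}<5$. ∎

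The next lemma extends this to matrices that are multilinear in several Gaussian vectors.

**Lemma 4.2.** *For $j\ge3$ there is $\delta_j>0$ with the following property. Let $T$ be a symmetric tensor of order $j$, and let $Z=T(g_1,\dots,g_{j-2},\cdot,\cdot)$ with independent standard Gaussian vectors $g_i$. If $P$ is an orthogonal projector depending on the $g_i$ and $\mathbb EP\preceq\delta_jI$, then*
$$\|T\|_F\le2\sqrt{j!}\,\|Z-PZP\|_{L^2}.$$

*Proof.* Define $\beta$ by $5j^2\sqrt{j!}\,\beta^{1/4}=1/2$, and put $\delta_j=\beta^{j-2}/2$. For $2\le k\le j$, let $\mathcal F_k$ be generated by $g_1,\dots,g_{j-k}$, and let $Z_k$ be $T$ contracted with these vectors. It is a symmetric tensor of order $k$ with $\|Z_k\|_{L^2}=\|T\|_F$.

Put $P_2=P$. For $k\ge3$, let $P_k$ be the spectral projector of $\mathbb E[P_{k-1}\mid\mathcal F_k]$ for eigenvalues above $\beta$, and let $Q_k=I-P_k$. Then $\mathbb EP_k\preceq\beta^{-1}\mathbb EP_{k-1}$. The deterministic projector $P_j$ is therefore at most $I/2$, so $P_j=0$.

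Expand the identity on tensors of order $k$ as $(P_k+Q_k)^{\otimes k}$. Let $\Pi_k$ be the sum of the terms with at most one factor $P_k$, and put $e_k=\|\Pi_kZ_k\|_{L^2}$. Then $e_j=\|T\|_F$ and $e_2=\|Z-PZP\|_{L^2}$.

Fix $k\ge3$. Let $Z'=Q_k^{\otimes(k-1)}Z_{k-1}$ and $u=\|Z'\|_{L^2}$. The projector $\Pi_k$ is at most the sum of the $k$ projectors that apply $Q_k$ to all indices but one. By symmetry, and by averaging over the last Gaussian vector,
$$e_k^2\le k\,\|(Q_k^{\otimes(k-1)}\otimes I)Z_k\|_{L^2}^2=ku^2.$$

Given $\mathcal F_k$, the tensor $Z'$ is centered Gaussian, and $\mathbb E[Q_kP_{k-1}Q_k\mid\mathcal F_k]\preceq\beta I$. For two indices $a<b$, flatten $Z'$ into a matrix with row index $a$. Apply Lemma 4.1 conditionally, with $P_{k-1}Q_k$ acting on each of these two indices. Writing a superscript for the index acted on, we get
$$\|P_{k-1}^{(a)}P_{k-1}^{(b)}Z'\|_{L^2}\le5\beta^{1/4}u.$$
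Since $I-\Pi_{k-1}\preceq\sum_{a<b}P_{k-1}^{(a)}P_{k-1}^{(b)}$, it follows that
$$u^2=\mathbb E\langle Z',\Pi_{k-1}Z_{k-1}\rangle+\mathbb E\langle(I-\Pi_{k-1})Z',Z_{k-1}\rangle\le ue_{k-1}+5k\beta^{1/4}u\|T\|_F.$$
Thus $e_k\le\sqrt k\,(e_{k-1}+5k\beta^{1/4}\|T\|_F)$. Iterating gives $\|T\|_F\le\sqrt{j!}\,e_2+\|T\|_F/2$. ∎

*Proof of Proposition 3.1.* Normalize $\|F-\mathbb EF\|_\gamma=1$, and put $\epsilon=\|F_2\|_\gamma$ and $\nu=j-2$. Let $\mathcal U_r$ be the Ornstein–Uhlenbeck operator, which multiplies the degree-$i$ component by $r^i$. The function $\mathcal U_{1/2}F$ is smooth and convex. Its Hessian $G\succeq0$ and the tensor $T=\mathbb E\nabla^j\mathcal U_{1/2}F$ satisfy
$$\|G\|_{L^2}^2=\sum_ii(i-1)4^{-i}\|F_i\|_\gamma^2\le1,\qquad\|\mathbb EG\|_F\le\epsilon,\qquad\|T\|_F=2^{-j}\sqrt{j!}\,\|F_j\|_\gamma.$$
If $\epsilon=0$ then $G=0$ and we are done, so assume $\epsilon>0$.

We first dominate the matrix $Z$ of Lemma 4.2, up to a small error, by a positive matrix with small mean. For $r\in(0,1]$ and $s\in\{\pm1\}^\nu$, let $H_s=(\mathcal U_rG)(\nu^{-1/2}\sum_is_ig_i)\succeq0$. Put
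$$A=\nu^{\nu/2}r^{-\nu},\qquad H=2^{-\nu}\sum_sH_s,\qquad\widetilde Z=A\,2^{-\nu}\sum_ss_1\cdots s_\nu H_s.$$
In $\widetilde Z$, the components of $G$ of degree below $\nu$ cancel. The component of degree $\nu$ has leading term $T(x,\dots,x,\cdot,\cdot)/\nu!$, so it contributes exactly $Z$. The remaining components give
$$\|\widetilde Z-Z\|_{L^2}\le Ar^{\nu+1}.$$
Moreover $-AH\preceq\widetilde Z\preceq AH$, $\mathbb EH=\mathbb EG$, and $\|H\|_{L^2}\le1$.

Next we construct the projector. Choose a positive definite $\Lambda\succeq\mathbb EH$ with $\|\Lambda\|_F\le2\epsilon$, and let
$$B=2\int_0^\infty e^{-t\Lambda}He^{-t\Lambda}\,dt.$$
Then $B\succeq0$, $\mathbb EB\preceq I$, and $\Lambda B+B\Lambda=2H$. Let $P$ be the spectral projector of $B$ for eigenvalues above $1/\delta_j$, and let $Q=I-P$. Then $\mathbb EP\preceq\delta_jI$. Since $\|BQ\|\le1/\delta_j$, we also have $\|QHQ\|_F\le2\epsilon/\delta_j$.

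We can write $\widetilde Z=AH^{1/2}JH^{1/2}$ with $\|J\|\le1$. Hölder's inequality then gives $\|Q\widetilde Z\|_F\le A\|QHQ\|_F^{1/2}\|H\|_F^{1/2}$. As $\widetilde Z-P\widetilde ZP=Q\widetilde Z+P\widetilde ZQ$, we conclude that
$$\|Z-PZP\|_{L^2}\le\nu^{\nu/2}\Big(r+2r^{-\nu}\sqrt{2\epsilon/\delta_j}\Big).$$
Take $r=\epsilon^{1/(2\nu+2)}$ and apply Lemma 4.2. ∎

### 4.2 Proof of Lemma 3.2

We may assume that $\theta+\eta$ is small in terms of $K$ and $\sigma$, since otherwise the claim is trivial. By (3.1), $N$ is then large.

*Step 1: from the orbit to Gaussian space.* Write $g=\sqrt n\,WS$ with $S=(g^{\mathsf T}g/n)^{1/2}$. The frame $W$ is uniform and independent of $S$, and
$$\mathbb P\big(\sqrt n\,\|S-I\|>\sqrt\ell+t\big)\le2e^{-t^2/2}.$$
Put $h(g)=f([V,W]\Gamma)$. By (2.1) and (3.1),

$$\mathbb E\|F-h\|_\gamma^2\le C_K\lambda^2/N\le C_K\eta^2. \tag{4.1}$$

One $N\times K$ frame $U$ can be carried to another frame $U'$, column by column, by $K$ plane rotations through angles at most $C_K\|U-U'\|_F$. So (A2) gives

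$$\|f(U\Gamma)-f(U'\Gamma)\|_{L^2}\le C_K\|U-U'\|_F. \tag{4.2}$$

Let $J\ge1$ be an integer, and let $g,g'$ be standard Gaussian with correlation $1-1/J$. Their frames satisfy $\mathbb E\|W-W'\|_F^2\le C_K(1/J+1/N)$. By (4.1) and (4.2),

$$\sum_{j\ge J}\mathbb E\|F_j\|_\gamma^2\le2\sum_{j\ge1}\big(1-(1-1/J)^j\big)\mathbb E\|F_j\|_\gamma^2=\mathbb E\big(F(g)-F(g')\big)^2\le C_K(1/J+\eta^2). \tag{4.3}$$

Taking $J=1$ shows that $\mathbb E\|F-F_0\|_\gamma^2\le C_K$.

*Step 2: the quadratic fit is large.* By (A1), we may replace $W^\circ$ in the hypothesis on $\sigma$ by an independent uniform frame. Together with (4.1), this gives $\mathbb E\|F-F_0\|_\gamma\ge\sigma/2$. By (4.3), there is $J=J(K,\sigma)$ with
$$\sum_{1\le j<J}\mathbb E\|F_j\|_\gamma\ge\sigma/4.$$
The function $F$ is convex. Proposition 3.1 and Hölder's inequality give $\mathbb E\|F_j\|_\gamma\le C_{j,K}(\mathbb E\|F_2\|_\gamma)^{1/(2j-2)}$ for $j\ge3$. Hence $\mathbb E\|F_1+F_2\|_\gamma\ge\alpha$ for some $\alpha=\alpha(K,\sigma)>0$.

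Within degrees one and two, the orthogonal complement of $\mathcal P$ is spanned by the entries of $g^{\mathsf T}g-nI$. These are centered functions of $S$, so they are orthogonal to $h$. The projection $q$ of $F$ onto $\mathcal P$ therefore satisfies
$$\mathbb E\|q\|_\gamma\ge\alpha-C_K\eta.$$
Given $f$ and $c$, the estimate $\hat q$ is unbiased for $q$. By (A3) and the bound $\|\kappa_g\|_\gamma^2\le\|g\|_F^2+\|g\|_F^4$, we have $\mathbb E\|\hat q-q\|_\gamma^2\le C_K\lambda^2N^2/N^3\le C_K\eta^2$. Since $\langle q,p\rangle_\gamma\ge\|q\|_\gamma-2\|\hat q-q\|_\gamma$,

$$\mathbb E\big[(F(g)-c)\,p(g)\big]\ge\alpha-C_K\eta. \tag{4.4}$$

*Step 3: moments of $Y(p)$.* The joint law of $(F,c,p)$ is invariant under $O(n)$. Let $u,u'$ be the orthonormal pair obtained by Gram–Schmidt from independent standard Gaussian vectors $z,z'\in\mathbb R^n$. Up to bounded factors, the variables
$$\sqrt n\,\langle b,u\rangle,\qquad n\langle u,Bu\rangle,\qquad n\langle u,Bu'\rangle$$
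are the conditional expectations of $\langle b,z\rangle$, $\langle z,Bz\rangle$ and $\langle z,Bz'\rangle$ given $(u,u')$. If $B$ is traceless, Jensen's and the Hanson–Wright inequalities bound their subexponential norms by $C\|b\|$ and $C\|B\|_F$.

Consequently, $\langle x,Y(p)x'\rangle$ has subexponential norm at most $C_K$ for all fixed unit vectors $x,x'$. Expanding $p(\sqrt n\,WS)$ in the entries of $S$, the same bounds give

$$\|p(g)-p(\sqrt n\,W)\|_{L^2}\le C_K/\sqrt N. \tag{4.5}$$

*Step 4: the ideal mean.* Let $Y^\circ=\mathbb E[(f(X^\circ)-c)Y(p)]$. The variable $f(X^\circ)-c$ has the law of $h(g)-c$, whose $L^2$ norm is at most $C_K$ by Step 1. Thus $\|Y^\circ\|\le C_K$. By invariance, (4.1), (4.4) and (4.5),
$$\mathbb E\big[(f(X^\circ)-c)\,p(\sqrt n\,W^\circ)\big]=\mathbb E\big[(h(g)-c)\,p(\sqrt n\,W)\big]\ge\alpha/2.$$
The left side is a sum of $\ell+\ell^2$ terms $\langle x,Y^\circ x'\rangle$ with unit vectors $x,x'$. So $\|Y^\circ\|\ge\alpha/(4K^2)$.

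Let $\Pi$ project $\mathbb R^n$ onto the orthogonal complement of the columns of $W^\circ$. The blocks of $Y^\circ$ are invariant under all orthogonal maps that fix $W^\circ$. So $\Pi$ annihilates each vector block. Each square block commutes with $\Pi$ and is a scalar on its range. That block is traceless and has norm at most $C_K$, so the scalar has size at most $C_K/N$. Hence $\|\Pi Y^\circ\|\le C_K/N$.

*Step 5: perturbation.* We have
$$w=(f(X^\circ)-c)+\xi+\big(f(X_\star)-f(X^\circ)\big)-e,$$
where $e$ is the amount removed by clipping. Since $\|y-c\|_{L^2}\le C_K$, we have $\|e\|_{L^{4/3}}\le C_K\eta$. Also $\mathbb E[\xi Y(p)]=0$. Step 3 and Hölder's inequality give $\|\mathbb E\widehat Y-Y^\circ\|\le C_K(\theta+\eta)$.

Bernstein's inequality and a union bound over nets of size $e^{C_KN}$ show that, with probability at least $1-e^{-N}$,
$$\|\widehat Y-\mathbb E\widehat Y\|\le C_K\eta^{-2}\sqrt{N/M_0}\le C_K\eta.$$
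On this event, a top left singular vector satisfies $\|\Pi v\|\le\|\Pi\widehat Y\|/\|\widehat Y\|\le C_{K,\sigma}(\theta+\eta)$. ∎

### 4.3 Following the correct branch

**Lemma 4.3.** *Fix $\sigma>0$. With probability at least $1-Ke^{-N}$, there exist $V\in\mathcal L$, $\Gamma\in\mathcal N$, an $N\times K$ frame $[V,W^\circ]$, and a factorization $X_\star=U\Gamma_\star$ with $U$ an $N\times K$ frame, such that*

$$\|U-[V,W^\circ]\|_F\le C_{K,\sigma}\eta,\qquad\|\Gamma-\Gamma_\star\|\le\eta/(1+\lambda), \tag{4.6}$$

$$\mathbb E_{f,W}\,|f([V,W]\Gamma)-f([V,W^\circ]\Gamma)|<\sigma. \tag{4.7}$$

*Proof.* By (2.1) and (4.2), condition (4.6) implies

$$\|f(X_\star)-f([V,W^\circ]\Gamma)\|_{L^2}\le C_{K,\sigma}\eta. \tag{4.8}$$

For $k=0$, condition (4.6) holds with $W^\circ=U$, where $U$ is any frame whose span contains the columns of $X_\star$. Suppose that it holds with $V\in\mathcal L_k$, for objects determined by the first $k$ batches. If (4.7) holds, stop. This is automatic when $k=K$.

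Otherwise, apply Lemma 3.2 to batch $k+1$. Except with probability $e^{-N}$, the vector $v=v(V,\Gamma)$ is within $C_{K,\sigma}\eta$ of the first column of $W^\circ O$, for some $O\in O(\ell)$. Let $Q$ be the plane rotation taking that column to $v$. It fixes $V$. Replace $[V,W^\circ]$ by $[V,QW^\circ O]$ and $U$ by $U\operatorname{diag}(I,O)$, and update $\Gamma_\star$ and $\Gamma$. Then (4.6) holds for $[V,v]\in\mathcal L_{k+1}$, with a larger constant. There are at most $K$ steps. ∎

*Proof of Theorem 2.1.* Take $\sigma=\varepsilon^2/2000$. Condition on an outcome of the first $K$ batches for which Lemma 4.3 holds, and let $X_0=[V,W]\Gamma$ be the corresponding candidate. By (4.7) and (4.8),
$$\mathbb E|f(X_0)-f(X_\star)|\le\sigma+C_{K,\sigma}\eta.$$

By (3.1), $\log|\mathcal X|\le C_K\log N$. Symmetrization gives
$$\mathbb E\max_{X'\in\mathcal X}\Big|\widehat{\mathbb E}\big[\operatorname{sgn}(f(X_0)-f(X'))\,\xi\big]\Big|\le C\sqrt{\log(2|\mathcal X|)/M_0}\le C_K\eta.$$
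Hence $\mathbb E\Delta(X_0)\le\sigma+C_{K,\sigma}\eta$. By the definitions of $\Delta$ and $\widehat X$,
$$\widehat{\mathbb E}\,|f(\widehat X)-f(X_0)|\le\Delta(\widehat X)+\Delta(X_0)\le2\Delta(X_0).$$
So $\widehat{\mathbb E}\,|f(\widehat X)-f(X_\star)|$ has expectation at most $3\sigma+C_{K,\sigma}\eta$.

Consider the events $\{|f(X)-f(X_\star)|>\varepsilon\}$ for $X\in\mathcal X$. By Hoeffding's inequality, the largest gap between their empirical and true probabilities has expectation at most $C_K\eta$. Therefore, for small $\eta=\eta(K,\varepsilon)$,
$$\mathbb E\,\mathbb P_f\big(|f(\widehat X)-f(X_\star)|>\varepsilon\big)\le\frac{3\sigma+C_{K,\sigma}\eta}{\varepsilon}\le\frac{\varepsilon}{200}.$$
Markov's inequality completes the proof, with $D$ large enough to ensure (3.1) and $Ke^{-N}\le1/200$. ∎

*Proof of Theorem 2.2.* Abbreviate $\nabla f=\nabla f(X_\star)$, and let $\mu=\mathbb E\nabla f$. By convexity and (A3), $\|\langle\nabla f,H\rangle\|_{L^2}\le C\lambda\|H\|$. Hence $\|\mu\|_F\le C\lambda$ and $\mathbb E\|\nabla f\|_F^2\le C\lambda^2NK$. By (A1), $\mu$ is fixed by every orthogonal map that fixes $X_\star$. Its columns therefore lie in the column span of $X_\star$.

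We first show that some anchor is close to $\mu$. Apply Lemma 4.3 with $\eta\le\sigma<1$. Write $X_\star=U_1\Gamma_{\star1}+U_2\Gamma_{\star2}$, where $U_1$ has as many columns as $V$. By (A1), (4.7) and the triangle inequality, any two completions of $V$ give values of $f$ within $2\sigma$ in $L^1$. Rotate $[V,W^\circ]$ to $U$ and apply (2.1). This gives
$$\mathbb E|f([U_1,W']\Gamma_\star)-f(X_\star)|\le2\sigma+C\eta$$
for every completion $W'$ of $U_1$.

Take $W'=\sqrt{1-\sigma}\,U_2\pm\sqrt\sigma\,U_3$, with $U_3$ a frame orthogonal to $U$. The subgradient inequality for the two signs yields
$$\sqrt\sigma\,\mathbb E|\langle\nabla f,U_3\Gamma_{\star2}\rangle|\le4\sigma+C\eta+\sigma\,\mathbb E|\langle\nabla f,U_2\Gamma_{\star2}\rangle|\le C(1+\lambda)\sigma.$$
By (2.2), $\|\Gamma_{\star2}\|_F\le C(1+\lambda)\sqrt\sigma/\tau$. Since $\mu=X_\star X_\star^\dagger\mu$ and $\|X_\star^\dagger\|\le1/\tau$,
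$$\|(I-VV^{\mathsf T})\mu\|_F\le\big(C_{K,\sigma}\eta+\|\Gamma_{\star2}\|_F\big)\,C\lambda/\tau\le\tau/8,$$
if we choose first $\sigma$ and then $\eta$ small enough. So some anchor $a_0=VS$ satisfies $\|a_0-\mu\|_F\le\tau/4$.

The remaining argument follows [1, 4]. By symmetrization and contraction,
$$\mathbb E\sup_{\|H\|_F=1}\Big|\frac1M\sum_m\langle\nabla f_m,H\rangle_+-\mathbb E\langle\nabla f,H\rangle_+\Big|\le C\lambda\sqrt{NK/M}.$$
For large $D$, the supremum is at most $\tau/8$ with probability $0.995$. This event does not involve the anchor.

Let $H=\widehat X-X_\star$. Since $X_\star$ is feasible, $\langle a_0,H\rangle\ge0$, and so
$$\mathbb E\langle\nabla f,H\rangle_+=\tfrac12\mathbb E|\langle\nabla f,H\rangle|+\tfrac12\langle\mu,H\rangle\ge\tfrac38\tau\|H\|_F.$$
Convexity and the feasibility of $\widehat X$ now give
$$\frac\tau4\|H\|_F\le\frac1M\sum_m\langle\nabla f_m,H\rangle_+\le R_M^+(\widehat X)+\frac1M\sum_m(\xi_m)_+\le\frac1M\sum_m|\xi_m|+\varepsilon_0.\qquad∎$$

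*Proof of Proposition 2.3.* (a) Let
$$f(x)=p^{-1/2}\big(\langle G,x^{\otimes p}\rangle+C_p'\sqrt N\,\|x\|^p\big).$$
The Hessian of $\|x\|^p$ is at least $p\|x\|^{p-2}I$. So $f$ is convex whenever the injective norm of $G$ is at most $C_p'\sqrt N/(p-1)$. For large $C'_p$ this fails with probability at most $e^{-N}$, and in that case we replace $G$ by $0$. The resulting law satisfies (A1)–(A3) with $\lambda=C_p\sqrt N$.

Under $\mathbb P_1$, the values $y_m=p^{-1/2}(z_m+C_p'\sqrt N)$ form an instance of (1.1), except with probability $Me^{-N}$. Run the algorithm. On fresh samples, estimate the probability that $\sqrt p\,|y-f(\widehat x)|\le1$. If the algorithm succeeds and $\varepsilon_p$ is small, this probability exceeds $0.65$. Under $\mathbb P_0$ it is at most $\mathbb P(|\mathrm{Normal}(0,2)|\le1)<0.53$.

(b) By Mehler's formula, the one-sample likelihood ratios for $x$ and $x'$ have components of degree $2k$ with inner product $(\langle x,x'\rangle^p/2)^k$, and no other components. For independent uniform $x,x'$ and $s\ge2$, we have $\mathbb E|\langle x,x'\rangle|^s\le(s/N)^{s/2}$. So the projection of $d\mathbb P_1/d\mathbb P_0$ onto degree at most $t$ has squared norm at most
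$$\sum_{k\le t}\binom{M+k-1}{k}2^{-k}\,\mathbb E\langle x,x'\rangle^{pk}\le\sum_{k\le t}\Big(\frac M2\Big(\frac{pt}N\Big)^{p/2}\Big)^k\le2.$$
The claim follows from Cauchy–Schwarz. ∎
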